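# ON THE HOMOGENEOUS TERMS THAT PRESERVE THE FRANK–WOLFE THEOREM

Claude

*Autonomous unpublished manuscript*

Let $h$ be continuous, positively homogeneous of degree one, and semialgebraic or definable in an o-minimal structure. It is shown that every sum of $h$ and a quadratic function attains its finite infima on polyhedra if and only if $h$ is strictly convex on no line segment. Examples show that definability cannot be omitted and that lower semicontinuity cannot replace continuity. Among all finite sublinear functions, only the polyhedral ones have this property. An existence theorem of Parida and Sen is shown to be false as stated, and the quadratic forms and polyhedra for which it holds are determined.

## 1. INTRODUCTION

Frank and Wolfe [7] proved that a finite infimum of a quadratic function over a polyhedron is a minimum. Eaves [6] showed that if the infimum is $-\infty$, then the function is already unbounded below on a half-line in the polyhedron. Perold [14] extended this alternative to other functions. Parida and Sen [13] considered

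$$F(x)=\tfrac12x^TDx+h(x),\qquad X=\{x\in R^n: Ax\leqslant b\}, \qquad\ldots(1)$$

with $D$ symmetric and $h:R^n\to R$ sublinear. Their Theorem 1 asserts that $F$ attains a finite infimum on $X$ provided that

$$At\leqslant0,\quad t^TDt=0,\quad h(t)\leqslant0\quad\Rightarrow\quad h(t)+h(-t)=0. \qquad\ldots(2)$$

Every norm satisfies (2). However, on the line $x_2=1$ the function

$$F(x)=-x_1x_2+(x_1^2+x_2^2)^{1/2}$$

reduces to the familiar $(x_1^2+1)^{1/2}-x_1$, whose infimum $0$ is not attained. Thus Theorem 1 and Corollary 1 of [13] are false as stated. The inequality $h(t)\leqslant0$ in their Lemma 1 does not follow from their equation (5), because the quadratic term may decrease at a linear rate.

In this paper we determine how far a theorem of this kind can go. We drop subadditivity and call $h$ *homogeneous* if $h(\lambda x)=\lambda h(x)$ for all $\lambda\geqslant0$. We call $h$ *admissible* if, for every $D$ and every nonempty $X$, the function $F$ attains its infimum on $X$ whenever that infimum is finite. A linear term may be regarded as part of $h$. Our results are as follows.

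(a) A continuous, definable, homogeneous $h$ is admissible if and only if it is strictly convex on no segment. When it is not admissible, there is a counterexample in which $X$ is a half-line and $D$ has rank at most two (Theorem 1).

(b) A sublinear $h$, definable or not, is admissible if and only if it is polyhedral (Corollary 1). In contrast, the nonconvex functions allowed by (a) form a large class, closed under sums, maxima and minima (Corollary 2).

(c) Fix $D$ and $X$ with $t^TDt\geqslant0$ whenever $At\leqslant0$; otherwise no $F$ with $h$ sublinear is bounded below. The assertion of [13] holds for this pair if and only if $x^TDx$ is itself bounded below on $X$. In every other case we construct a norm for which it fails (Theorem 2). In particular, the complementarity theorem of [13] is correct.

Several special cases of the sufficiency in (a) are known. Piecewise linear $h$ are covered by [7], and concave objectives by Hirsch and Hoffman [8]. Kummer [10] extended the Frank–Wolfe theorem to the sum of a compact set and a polyhedral cone, which covers every concave homogeneous $h$. Martínez-Legaz, Noll and Sosa [12] proved a converse of Kummer's theorem for feasible sets. Corollary 1 is an analogue for objectives, and is deduced from a theorem of Klee [9]. Lee, Li and Pham [11, Lemma 3.1] treat added terms of superquadratic growth.

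The proof in [13], like that of Blum and Oettli [3], moves a divergent sequence back along its limiting direction without increasing the objective. General existence theorems based on this step are given by Auslender and Teboulle [1] and Bertsekas and Tseng [2]. The step can fail for the functions in (a), as Example 3 shows. We use instead an elimination lemma in the spirit of Fourier and Motzkin: the absence of strictly convex segments survives partial minimization. This gives an exact penalty estimate without any Lipschitz assumption.

## 2. MAIN RESULTS

All polyhedra are nonempty and all segments have positive length. We write $\|x\|$ for the maximum norm and $q(x)=\frac12x^TDx$. The letter $C$ denotes positive constants, not always the same.

The word *definable* refers to a fixed o-minimal structure on the real field. The reader may take it to mean semialgebraic. The structure generated by the exponential function [15] also contains $\|x\|_p$ for every real $p>0$. We use the following standard facts [5].

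*Fact I* : Definability is preserved by first-order constructions, such as taking infima. A definable family of nonempty sets has a definable selection.

*Fact II* : A definable subset of $R$ is a finite union of points and intervals. In a definable family their number is uniformly bounded.

*Fact III* : The domain of a definable function has a finite cylindrical decomposition into cells on each of which the function is $C^2$. Cells that are not open have measure zero. A bounded open cell in $R^2$ is the band between two continuous graphs over an open interval.

For a polyhedron $P$, let $\mathcal N(P)$ be the class of continuous definable functions on $P$ that are strictly convex on no segment in $P$.

By Facts II and III, a definable function of one variable is, apart from finitely many points, concave or strictly convex on each of finitely many intervals. Hence a continuous definable function belongs to $\mathcal N(P)$ exactly when it is piecewise concave on every line. It follows that these classes contain the continuous piecewise affine functions and are closed under sums, maxima, minima and affine substitutions. Also, a member of $\mathcal N(P)$ has a negative semidefinite Hessian on every open set where it is $C^2$.

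**Lemma 1**—Let $P\subset R^k\times R^l$ be a polyhedron whose fibres $\{y:(x,y)\in P\}$ are bounded, and let $P'$ be its projection on $R^k$. If $g\in\mathcal N(P)$, then

$$f(x)=\min\{g(x,y):(x,y)\in P\}$$

belongs to $\mathcal N(P')$.

PROOF : The coordinates of $y$ can be eliminated one at a time, so let $l=1$. The fibres are intervals $[l_0(x),l_1(x)]$, with $l_0$ and $l_1$ continuous and piecewise affine. Hence $f$ is continuous, and it is definable.

Suppose that $f$ is strictly convex on a segment. Restricting $x$ to that segment, we may take $k=1$. Choose a definable $\psi$ with $f(x)=g(x,\psi(x))$, and pass to an open interval $I$ on which $\psi$ is $C^2$ and $\psi''$ has constant sign. If $\psi''=0$, then the graph of $\psi$ contains a segment on which $g$ is strictly convex, which is excluded. Replacing $y$ by $-y$ if necessary, we may therefore assume that $\psi''>0$. Since $l_0$ is piecewise affine, we may shrink $I$ so that $l_0<\psi$ on $I$.

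Apply Fact III to $g$ on $\{(x,y):x\in I,\ l_0(x)<y<\psi(x)\}$ and take an uppermost open cell. After shrinking $I$ again, we obtain a band

$$U=\{(x,y):x\in I,\ \chi(x)<y<\psi(x)\}\subset P,$$

with $\chi$ continuous and $\chi<\psi$, on which $g$ is $C^2$. Thus $g$ is concave on every segment in $U$.

Fix $x_0\in I$, and let $y=\tau(x)$ be the tangent to $\psi$ at $x_0$. On a small compact interval $J$ centred at $x_0$ we have $\chi<\tau\leqslant\psi$. For all small $\eta>0$, the graph of $\tau-\eta$ over $J$ therefore lies in $U$, and $g(x,\tau(x)-\eta)$ is concave on $J$. By continuity, so is $g(x,\tau(x))$. This function is at least $f(x)$ on $J$, with equality at $x_0$. Consequently

$$f(x_0-s)+f(x_0+s)\leqslant2f(x_0)$$

for small $s>0$, contrary to strict convexity.

**Lemma 2**—Let $g\in\mathcal N(P)$ be bounded below.

(a) The function $g$ attains its infimum on $P$.

(b) If $L$ is an affine map that vanishes at some point of $P$, then there is a constant $C$ such that

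$$g(x)\geqslant\min\{g(y):y\in P,\ L(y)=0\}-C\|L(x)\|\quad\text{for all }x\in P. \qquad\ldots(3)$$

PROOF : (a) For large $\alpha$, put $f(\alpha)=\min\{g(x):x\in P,\ \|x\|\leqslant\alpha\}$. The constraints are polyhedral in $(\alpha,x)$, so Lemma 1 shows that $f$ is concave on some interval $[\alpha_1,\infty)$. It is also nonincreasing and bounded below. Hence it is constant there, and $f(\alpha_1)$ is the infimum of $g$.

(b) For $r\geqslant0$, put

$$v(r)=\min\{g(x):x\in P,\ \|L(x)\|\leqslant r\}.$$

The minimum exists by (a), and we choose a minimal point $x(r)$ definably. Every interval of values of $r$ contains a subinterval on which $\|x(r)\|$ is bounded by some $\alpha$. On this subinterval, adding the constraint $\|x\|\leqslant\alpha$ does not change $v$. By Lemma 1, therefore, $v$ is strictly convex on no interval. So $v$ is concave on some interval $(0,r_0]$.

Since $v$ is nonincreasing, $v_+=\lim_{r\downarrow0}v(r)$ exists and $v_+\leqslant v(0)$. Concavity on $(0,r_0]$ and boundedness below on $[r_0,\infty)$ give a constant $C$ with

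$$v(r)\geqslant v_+-Cr\quad\text{for all }r>0. \qquad\ldots(4)$$

The function $g+(C+1)\|L\|$ belongs to $\mathcal N(P)$ and is bounded below. By (a) it has a minimal point $\bar x$. Its minimum is at most $v(r)+(C+1)r$ for every $r>0$, and hence at most $v_+$. By (4), its value exceeds $v_+$ wherever $L\neq0$. Thus $L(\bar x)=0$ and $v(0)\leqslant g(\bar x)\leqslant v_+$. So $v_+=v(0)$, and (3) follows from (4).

We next collect some standard facts about the quadratic term; compare [3], [6] and [12, Lemma 3]. Put

$$K=\{t:At\leqslant0\},\qquad Z=\{t\in K:q(t)=0\},\qquad m(t)=\inf_{x\in X}x^TDt.$$

**Lemma 3**—Suppose that $q\geqslant0$ on $K$. Then the following hold.

(a) $q(x)\geqslant-C(1+\|x\|)$ on $X$.

(b) $e^TDt\geqslant0$ for all $e\in K$ and $t\in Z$.

(c) $Z$ is a finite union of polyhedral cones, on each of which $m$ is finite and linear.

(d) If $y^k\in X$, $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to e$, then $e\in K$, and $y^k-\frac12\|y^k\|e\in X$ for large $k$.

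PROOF : Write $X=\operatorname{conv}\{p^1,\ldots,p^r\}+K$, and let $d^1,\ldots,d^s$ generate $K$. If $x=p+d$ in this decomposition, then $q(x)\geqslant q(p)+p^TDd$, which gives (a). Statement (b) follows from $q(t+\varepsilon e)\geqslant0$ as $\varepsilon\downarrow0$.

If $t=\sum\mu_jd^j\in Z$ with $\mu_j\geqslant0$, then $\sum\mu_jt^TDd^j=0$, and each term is nonnegative by (b). Hence $Z$ is the union, over $J\subset\{1,\ldots,s\}$, of the cones

$$\{t\in\operatorname{cone}(d^j:j\in J):\ t^TDd^j=0\text{ for all }j\in J\}.$$

By (b), $m(t)=\min_it^TDp^i$ on $Z$. Subdividing the cones according to the minimizing index gives (c).

In (d), clearly $Ae\leqslant0$. Subtracting a multiple of $e$ does not affect the constraints with $(Ae)_i=0$. In each remaining constraint, the left side becomes $\|y^k\|\,(\frac12(Ae)_i+o(1))$, which tends to $-\infty$.

**Lemma 4**—Let $h\in\mathcal N(R^n)$ be homogeneous. If

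$$q(t)\geqslant0\ \text{ for all }t\in K,\qquad m(t)+h(t)\geqslant0\ \text{ for all }t\in Z, \qquad\ldots(5)$$

then $F$ attains its infimum on $X$.

PROOF : For $y\in R^n$ and $t\in Z$, put

$$\beta(y,t)=y^TDt-m(t),\qquad H(y,t)=h(y+t)+m(t).$$

Then $\beta(y,t)\geqslant0$ when $y\in X$, and

$$F(y+t)=q(y)+\beta(y,t)+H(y,t). \qquad\ldots(6)$$

Let $T$ be one of the cones of Lemma 3(c). Then $H\in\mathcal N(R^n\times T)$, and $H(0,t)\geqslant0$ by (5). Apply Lemma 2(b), with $L(y,t)=y$, on the polytope $\{\|y\|\leqslant1,\ t\in T,\ \|t\|\leqslant1\}$. Since $H$ is homogeneous in $(y,t)$ and there are finitely many cones, we obtain

$$H(y,t)\geqslant-C\|y\|\quad\text{for all }y\in R^n,\ t\in Z. \qquad\ldots(7)$$

Take $x^k\in X$ with $F(x^k)\to\inf_XF$, where the infimum is not yet known to be finite. By (6), (7) and Lemma 3(a), every decomposition $x^k=y^k+t^k$ with $y^k\in X$ and $t^k\in Z$ satisfies

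$$q(y^k)\leqslant C(1+\|y^k\|),\qquad0\leqslant\beta(y^k,t^k)\leqslant C(1+\|y^k\|). \qquad\ldots(8)$$

Choose the decomposition so that $\|y^k\|$ is least. This is possible because $X$ and $Z$ are closed and $0\in Z$. Passing to a subsequence, we may assume that all $t^k$ lie in one cone $T$ of Lemma 3(c). Write

$$t^k=\sum_j\mu_{kj}w^j,\qquad\mu_{kj}\geqslant0, \qquad\ldots(9)$$

where the finitely many vectors $w^j$ generate $T$.

*Step 1*—We show that $\{y^k\}$ is bounded. Otherwise, along a subsequence, $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to e\in K$. By (8), $q(e)\leqslant0$, so $e\in Z$. For large $k$, Lemma 3(d) gives $(y^k-\frac12\|y^k\|e)^TDt^k\geqslant m(t^k)$, that is,

$$\tfrac12\|y^k\|\,e^TDt^k\leqslant\beta(y^k,t^k).$$

Hence $e^TDt^k$ is bounded above, by (8). All the numbers $e^TDw^j$ are nonnegative, so $\mu_{kj}$ is bounded whenever $e^TDw^j>0$.

Let $r^k$ be the sum of the corresponding terms in (9). Then $r^k\in T$ is bounded, $t^k-r^k\in T$ and $e^TD(t^k-r^k)=0$. Therefore, in

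$$x^k=\left(y^k-\tfrac12\|y^k\|e+r^k\right)+\left(t^k-r^k+\tfrac12\|y^k\|e\right),$$

the first summand lies in $X$ and the second in $Z$. The first has norm $(\frac12+o(1))\|y^k\|$, which contradicts the choice of $y^k$.

*Step 2*—Pass to a subsequence along which, for each $j$, the coefficient $\mu_{kj}$ is bounded or tends to infinity. Transfer the bounded terms of (9) to $y^k$, and replace $T$ by the cone generated by the remaining $w^j$, possibly $\{0\}$. The new $y^k$ lie in $X$ and are bounded, so we may assume that $y^k\to y^*\in X$.

By (8), the sum $\beta(y^k,t^k)=\sum_j\mu_{kj}\beta(y^k,w^j)$ is bounded. Its terms are nonnegative and $\mu_{kj}\to\infty$. Hence $\beta(y^*,w^j)=0$ for every remaining $j$, and (6) gives

$$F(y^*+t)=q(y^*)+H(y^*,t)\quad\text{for all }t\in T. \qquad\ldots(10)$$

By (7), $H$ is bounded below on the polyhedron $\{\|y-y^*\|\leqslant1\}\times T$. Lemma 2, with $L(y,t)=y-y^*$, gives $t^*\in T$ such that $H(y,t)\geqslant H(y^*,t^*)-C\|y-y^*\|$ on this polyhedron. Thus, for large $k$,

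$$F(x^k)\geqslant q(y^k)+H(y^*,t^*)-C\|y^k-y^*\|.$$

By (10), the right side tends to $F(y^*+t^*)$. So $y^*+t^*\in X$ is a minimal point of $F$.

**Theorem 1**—Let $h:R^n\to R$ be continuous, definable and homogeneous. The following are equivalent.

(i) $h$ is admissible.

(ii) $F$ attains its infimum whenever $X$ is a half-line, $\operatorname{rank}D\leqslant2$ and $F$ is bounded below on $X$.

(iii) $h$ is strictly convex on no segment.

(iv) On some dense open set, $h$ is $C^2$ and has a negative semidefinite Hessian.

When these hold, $F$ attains its infimum on a given $X$ if and only if (5) is satisfied. If (5) fails, then $F$ is unbounded below on a half-line in $X$.

PROOF : For $x\in X$, $t\in K$ and $s>0$,

$$F(x+st)=q(x)+s^2q(t)+s\left(x^TDt+h(t+x/s)\right).$$

Since $h$ is continuous, (5) holds whenever $F$ is bounded below on every half-line in $X$. Lemma 4 now shows that (iii) implies (i) and the last two assertions. Clearly (i) implies (ii).

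To prove that (ii) implies (iii), let $t,u$ be linearly independent and let $\delta>0$. Choose linear forms $\xi,\eta$ with $\xi(t)=\eta(u)=1$ and $\xi(u)=\eta(t)=0$, and put

$$q(x)=-h(t)\xi(x)\eta(x),\qquad X=\{u+t/s:0<s\leqslant\delta\}.$$

Then $X$ is a closed half-line, $\operatorname{rank}D\leqslant2$, and

$$F(u+t/s)=\frac{h(t+su)-h(t)}{s}. \qquad\ldots(11)$$

Suppose that $h$ is strictly convex on a segment $\{t+su:|s|\leqslant\delta\}$. The vectors $t,u$ are independent, because $h$ is linear on each ray from the origin. As $s\downarrow0$, the quotient (11) decreases strictly to a finite limit. Thus (ii) fails.

By Fact III, (iii) implies (iv). Finally, assume (iv) and take a cell decomposition for $h$. On each open cell the Hessian is continuous, and so it is negative semidefinite throughout the cell. The union $\Sigma$ of the other cells is definable and has measure zero.

Let $I$ be any segment. By Fubini's theorem, there are translates $I_k\to I$ that meet $\Sigma$ in sets of length zero. By Fact II, each $I_k$ meets $\Sigma$ in at most $N$ points, with $N$ independent of $k$. So $h$ is concave on a subsegment of $I_k$ of relative length at least $1/(N+1)$. Passing to a convergent subsequence, we find that $h$ is concave on a subsegment of $I$. This proves (iii).

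For convex $h$, no definability assumption is needed.

**Corollary 1**—Let $h(x)=\max\{v^Tx:v\in V\}$, where $V\subset R^n$ is nonempty, compact and convex. Then $h$ is admissible if and only if $V$ is a polytope. In particular, every nonpolyhedral norm gives a counterexample to Theorem 1 of [13].

PROOF : If $V$ is a polytope, then $h$ is piecewise linear and Theorem 1 applies.

Conversely, let $h$ be admissible; we may assume $n\geqslant2$. For independent $t,u$, convexity shows that the quotient (11) is bounded below and nondecreasing in $s$. Since its infimum is attained, it is constant for small $s>0$. The same holds with $-u$ in place of $u$. Thus, in any two-dimensional subspace, $h$ is linear on a sector on each side of every ray. By compactness of the circle, $h$ is piecewise linear on the subspace. This means that the orthogonal projection of $V$ on the subspace is a polygon. By a theorem of Klee [9], a compact convex set all of whose two-dimensional projections are polygons is a polytope.

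**Corollary 2**—Finite sums, maxima and minima of continuous, definable, homogeneous admissible functions are admissible. If $\operatorname{rank}S\geqslant2$ and $0<p\leqslant\infty$, then $\|Sx\|_p$ is admissible if and only if $p\leqslant1$ or $p=\infty$.

PROOF : The first statement follows from Theorem 1 and the closure properties of $\mathcal N(R^n)$. The function $\|y\|_p$ is concave on each orthant for $p\leqslant1$, and piecewise linear for $p=\infty$. For $1<p<\infty$, it is strictly convex on every line that misses the origin, and the range of $S$ contains such a line.

For instance, the maximin location objective

$$\tfrac12x^TDx+c^Tx-\min_{1\leqslant i\leqslant r}\|x-a^i\|_2$$

attains every finite infimum on a polyhedron. To see this, introduce a variable $x_0=1$ and take $h=c^Tx+\max_i\,(-\|x-x_0a^i\|_2)$.

The next two examples show that the hypotheses of Theorem 1 are needed.

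**Example 1**—*Continuity cannot be replaced by lower semicontinuity.* Let

$$\Gamma=\{x\in R^3:x_1x_3=x_2^2,\ x_1\geqslant x_3\geqslant0\}.$$

Put $h(x)=-(x_1^2-x_3^2)^{1/2}$ on $\Gamma$ and $h(x)=0$ elsewhere. Then $h$ is semialgebraic, homogeneous and lower semicontinuous. On a line through the origin it is continuous and piecewise linear, and any other line meets $\Gamma$ in at most two points. Hence (ii), (iii) and (iv) hold.

Take $q(x)=x_2^2$ and $X=\{x_2\geqslant1,\ x_3=1\}$. On $X\setminus\Gamma$ we have $F\geqslant1$. On $X\cap\Gamma$ we have $F=x_1-(x_1^2-1)^{1/2}$, where $x_1$ ranges over $[1,\infty)$. The infimum $0$ is not attained.

**Example 2**—*Definability cannot be omitted.* On $R^3$, put

$$h_k(x)=|x_1-k^2x_3|+|x_2-kx_3|-(1-1/k)x_3,\qquad h=\min\Big(0,\ \inf_{k=1,2,\ldots}h_k\Big).$$

We have $h=0$ for $x_3\leqslant0$ and $|h|\leqslant|x_3|$ everywhere. Near a point with $x_3>0$, only finitely many $h_k$ take negative values. So $h$ is continuous and homogeneous.

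If $h_k$ takes a negative value on a plane $c^Tx=0$, where $c\neq0$, then

$$|c_1k^2+c_2k+c_3|\leqslant\max(|c_1|,|c_2|).$$

This holds for only finitely many $k$. Hence $h$ is piecewise affine on every line, and (ii) and (iii) hold. So does (iv), since $h$ is locally affine on a dense open set. But on $X=\{x_3=1\}$, with $D=0$, the infimum is $-1$ and is not attained.

**Example 3**—*The usual retraction step can fail for an admissible function.* On the triangle $0\leqslant v\leqslant u\leqslant1$, put

$$\varphi(u,v)=\begin{cases}2u^3-3uv-2(u^2-v)^{3/2},&v\leqslant u^2,\\ -v^2/u,&v>u^2.\end{cases}$$

This function is continuous, and the second formula is concave. For $0<v<u^2$, write $r=(u^2-v)^{1/2}$ and $s=u-r>0$. Direct calculation gives

$$\varphi_u=3s^2,\qquad\varphi_v=-3s,\qquad\varphi-u\varphi_u-v\varphi_v=-s^3,$$

and the Hessian form is $-\frac{3}{2r}(dv-2s\,du)^2$.

Put $h(x)=x_1\varphi(x_2/x_1,x_3/x_1)$ for $x_1\geqslant x_2\geqslant x_3\geqslant0$, with $h(0)=0$. Extend $h$ to $R^3$ so that it is invariant under permutations and sign changes of the coordinates. It is continuous, semialgebraic and homogeneous, and it satisfies (iv). So it is admissible.

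Take $D=0$ and $X=\{x_1\geqslant x_2\geqslant x_3=1\}$. Since $|\varphi|\leqslant3v$, we have $|F|\leqslant3$ on $X$. The points $x^k=(k^3,k^2,1)$, $k\geqslant2$, have limiting direction $t=(1,0,0)$. As $\partial h/\partial x_1=-s^3<0$ on the part of $X$ where $x_1<x_2^2$,

$$F(x^k-\lambda t)>F(x^k)\quad\text{whenever }\lambda>0\text{ and }x^k-\lambda t\in X.$$

In particular, $F$ restricted to $X$ is not asymptotically level stable in the sense of [1].

We now fix $D$ and $X$ and let the sublinear term vary.

**Theorem 2**—Suppose that $q\geqslant0$ on $K$. The following are equivalent.

(i) For every sublinear $h:R^n\to R$ satisfying (2), $F$ attains its infimum on $X$ if it is bounded below there.

(ii) The same holds for every norm $h$.

(iii) $q$ is bounded below on $X$.

PROOF : Clearly (i) implies (ii).

Under (iii), the argument of [3, 13] can be completed as follows. Suppose that $h$ satisfies (2) and that $F$ has a finite infimum which is not attained. For large $k$, let $x^k$ be a point of least norm among the minimal points of $F$ on $\{x\in X:\|x\|\leqslant k\}$. Then $\|x^k\|\to\infty$, and along a subsequence $x^k/\|x^k\|\to t\in K$. Since $F(x^k)$ is bounded, $q(t)=0$. By (iii), $h(x^k)$ is bounded above, so $h(t)\leqslant0$.

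Now (2) and sublinearity give $h(x+\lambda t)=h(x)+\lambda h(t)$ for all $x$ and all real $\lambda$. Hence $F(x^k+\lambda t)$ is affine in $\lambda$, and its slope is nonnegative because $F$ is bounded below. For large $k$, the point $x^k-\frac12\|x^k\|t$ lies in $X$ by Lemma 3(d). It has smaller norm than $x^k$ and no larger value of $F$, a contradiction. Thus (iii) implies (i).

Suppose now that (iii) fails. We construct a norm violating (ii). By the theorem of Eaves [6] quoted in the Introduction, $q$ is unbounded below on a half-line in $X$. Its direction $t$ satisfies $t\in Z$ and $m(t)<0$. If $At=0$, then $-t\in Z$ also, and we choose the sign of $t$ so that $m(t)\leqslant m(-t)$. Scale $t$ so that $m(t)=-1$.

Take $p^0\in X$ with $t^TDp^0=-1$, and put $p=p^0+(q(p^0)+1)t$. Then $t^TDp=-1$ and $q(p)=-1$, and $p+\sigma t\in X$ for large $\sigma$. The form $q$ is nondegenerate on the span of $t$ and $p$. So every $x$ can be written uniquely as

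$$x=\sigma t+\omega p+z,\qquad t^TDz=p^TDz=0,$$

and in these coordinates

$$\omega=-x^TDt,\qquad q(x)=-\sigma\omega-\omega^2+q(z). \qquad\ldots(12)$$

On $X$ we have $\omega\leqslant1$. If $At=0$, we also have $\omega\geqslant m(-t)\geqslant-1$. For $M>0$, define the norm

$$h(x)=(\sigma^2+M^2\omega^2)^{1/2}+M\|z\|.$$

By (12), $F(p+\sigma t)\to-1$ as $\sigma\to\infty$. It remains to show that $F>-1$ on $X$ when $M$ is large.

For $x\in X$, define $x'=\sigma't+\omega p+z\in X$ as follows. If $At=0$, take $\sigma'=0$. Otherwise take the least feasible $\sigma'$, which is a maximum of finitely many affine functions of $(\omega,z)$. In both cases $|\sigma'|\leqslant C(1+|\omega|+\|z\|)$. By (12) and Lemma 3(a),

$$q(x)=q(x')-(\sigma-\sigma')\omega\geqslant-C(1+|\omega|+\|z\|)-(\sigma-\sigma')\omega. \qquad\ldots(13)$$

The constants here and below do not depend on $M$.

*Case 1*—$\omega<-1$. Then $At\neq0$, so $\sigma\geqslant\sigma'$. By (13), $q(x)\geqslant-C(|\omega|+\|z\|)$. Since $h(x)\geqslant M(|\omega|+\|z\|)$, we have $F(x)\geqslant0$ for large $M$.

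*Case 2*—$|\omega|\leqslant1$ and $\|z\|\geqslant1$. By (13), $q(x)\geqslant-|\sigma|-C\|z\|$. Since $h(x)\geqslant|\sigma|+M\|z\|$, again $F(x)\geqslant0$ for large $M$.

*Case 3*—$|\omega|\leqslant1$ and $\|z\|\leqslant1$. For large $M$ we have $q(z)+M\|z\|\geqslant0$, so (12) gives

$$F(x)\geqslant(\sigma^2+M^2\omega^2)^{1/2}-|\sigma|-\omega^2>-1.$$

Hence the infimum of $F$ is $-1$ and is not attained, so (ii) fails.

Finally, consider the complementarity problem (CP) of [13], which asks for $x$ and $z$ with

$$x\geqslant0,\qquad z\geqslant0,\qquad z\in Dx+\partial h(x),\qquad x^Tz=0.$$

If $h$ is sublinear and $F$ is bounded below on the orthant, then $q\geqslant0$ there. Thus Theorem 2 supplies the minimal point required in the proof of Theorem 2 of [13], and that theorem stands. Lemma 4 gives a counterpart for nonconvex $h$, in which $\partial h$ is Clarke's subdifferential [4] and condition (2) is not needed.

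**Theorem 3**—Let $h:R^n\to R$ be Lipschitz, definable, homogeneous, and strictly convex on no segment. Suppose that $t^TDt\geqslant0$ for all $t\geqslant0$, and that $h(t)\geqslant0$ whenever $t\geqslant0$ and $t^TDt=0$. Then (CP) is solvable.

PROOF : On the orthant, Lemma 3(b) gives $m=0$ on $Z$, so (5) holds. By Lemma 4, $F$ has a minimal point $x\geqslant0$. At a minimal point of a locally Lipschitz function on a closed convex set, the negative of some Clarke subgradient lies in the normal cone [4]. Since $\partial F(x)=Dx+\partial h(x)$, this gives $z\in Dx+\partial h(x)$ with $z\geqslant0$ and $x^Tz=0$.

## REFERENCES

1. A. Auslender and M. Teboulle, *Asymptotic Cones and Functions in Optimization and Variational Inequalities*, Springer, New York, 2003.
2. D. P. Bertsekas and P. Tseng, *Math. Programming* **110** (2007), 287–314.
3. E. Blum and W. Oettli, *Oper. Res.* **20** (1972), 165–67.
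4. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
5. L. van den Dries and C. Miller, *Duke Math. J.* **84** (1996), 497–540.
6. B. C. Eaves, *Management Sci.* **17** (1971), 698–711.
7. M. Frank and P. Wolfe, *Naval Res. Logist. Quart.* **3** (1956), 95–110.
8. W. M. Hirsch and A. J. Hoffman, *Comm. Pure Appl. Math.* **14** (1961), 355–69.
9. V. Klee, *Acta Math.* **102** (1959), 79–107.
10. B. Kummer, *Wiss. Z. Humboldt-Univ. Berlin Math.-Natur. Reihe* **26** (1977), 565–69.
11. J. H. Lee, X. Li and T.-S. Pham, *An extension of the Frank–Wolfe theorem*, arXiv:2612.08692 (2026).
12. J. E. Martínez-Legaz, D. Noll and W. Sosa, *Non-polyhedral extensions of the Frank-and-Wolfe theorem*, arXiv:1805.03451 (2018).
13. J. Parida and A. Sen, *Indian J. pure appl. Math.* **16** (1985), 1439–45.
14. A. F. Perold, *Math. Programming* **18** (1980), 215–27.
15. A. J. Wilkie, *J. Amer. Math. Soc.* **9** (1996), 1051–94.
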